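# A Reflection Proof of the Age of Information Formulas for Single Buffer Systems with Vacation Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hou and Gautam found closed forms for the Age of Information (AoI) and Peak Age of Information (PAoI) of an M/G/1 queue with a single buffer and i.i.d. multiple vacations, under three scheduling policies. For the first policy they also gave the variance of peak age. We give a short, self-contained proof of all these formulas, for arbitrary service and nonzero vacation distributions whose moments appearing in the formulas are finite. The main step is to reverse time inside each interval between two inspections of the buffer. This shows that the total length of the empty intervals, plus the waiting time of the packet taken into service, is exponentially distributed. Under the first policy, the peak age is therefore distributed as an independent sum of one interarrival time, one nonempty vacation and two service times.

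## 1 Introduction

A user who acts on status updates needs those updates to be recent. In many systems, however, the server that processes them is not always present: it may sleep to save energy, or leave to attend to other sources. Xu, Hou and Gautam [1] modeled such a system as an M/G/1 queue with multiple vacations, whose buffer keeps only the newest packet. They studied three policies: the Conventional Buffer System (CBS), the Buffer Relaxation System (BRS), and the Conventional Buffer System with Preemption in Service (CBS-P). Their main result [1, Theorems 2, 4 and 6] gives the freshness metrics of these policies in closed form.

The difficult quantity is the waiting time $G$ of the packet that the server takes from the buffer. This packet is the *last* arrival in the *first* nonempty interval, so both the packet and the interval are chosen with a bias. This raises two questions:

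- Can the metrics be found without computing the distribution of $G$?
- Why do the mean and variance of the CBS peak age simplify so much at the end of the calculation?

One observation answers both. If each interval is read backwards, the last arrival in the first nonempty interval becomes the first arrival of a Poisson process. Our contributions are as follows:

- We reprove [1, Theorems 2, 4 and 6] in their original generality: Poisson arrivals, general i.i.d. service and vacation times, and finiteness of the moments in each formula. The comparison results [1, Theorems 8–10] follow in a few lines.
- For CBS with i.i.d. vacations, we identify the peak age as a sum of four independent variables, from which its mean and variance can be read off.
- We extend the PAoI argument to stationary ergodic systems with dependent vacations, provided that the vacation lengths do not depend on the arrivals being awaited.

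Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the whole proof of the main result. Section 5 treats dependent vacations, and Section 6 concludes.

## 2 Related Work

Decomposition into independent terms is a classical theme for vacation queues; see Fuhrmann and Cooper [2] for queue lengths. For information freshness, Kaul et al. [3] computed the AoI from the area under the age curve, and Costa et al. [4] introduced the peak age. Inoue et al. [5] expressed the AoI through the moments of the peak age and the delay. We use their identity and include its short proof.

Looking backwards in time is also an established idea. Kesidis et al. [6, proof of Lemma 3] found the waiting time in a system without vacations by looking back from the end of one service period to the last Poisson arrival. This is the closest precedent for Lemma 1 below. Rizk and Le Boudec [7] used time reversal of a Markov chain to obtain age distributions.

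For servers with vacations, Tripathi et al. [8] studied a discrete-time FCFS queue. Xu and Gautam [9], studying priority queues, expressed the mean of $G$ through the time $W$ during which the buffer is occupied. The proof in [1] develops that approach in three steps:

1. It relates the transforms of $G$ and $W$ by summing over the number of arrivals, using order statistics.
2. It finds the transform of $W$ by a second such summation, integrated against the biased law of the last vacation. BRS needs a further case distinction and L'Hôpital's rule.
3. It differentiates the resulting transforms to obtain moments.

Our proof needs none of these steps. We retain from [1] the cycle decomposition of the peak age, the conditioning on the first vacation or service attempt, and the description of the delay in CBS-P. The added idea is to reflect all intervals at once. We know of no earlier statement of Lemma 1 or of decomposition (4), although (4) can be checked afterwards by multiplying transforms in [1].

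## 3 System Model

Packets arrive as a Poisson process of rate $\lambda>0$. Service times are i.i.d. copies of $H$, and vacations are i.i.d. copies of $V$, with $P(V>0)>0$. Arrivals, service times and vacations are mutually independent.

Every completed service is followed by a vacation. At the end of a vacation the server inspects the buffer. It serves the packet there if there is one, and otherwise leaves for another vacation. The buffer holds one packet, and an admitted arrival overwrites its content. Arrivals during vacations are always admitted. The policies differ in how they treat an arrival during service:

- **CBS:** it is discarded.
- **BRS:** it is admitted to the buffer, which is next inspected after the following vacation.
- **CBS-P:** it replaces the packet in service and begins its own service.

Let $r_l$ and $C_l$ be the arrival and completion times of the $l$th delivered packet. The age is $\Delta(t)=t-r_l$ for $C_l\le t<C_{l+1}$. The $l$th delay is $D_l=C_l-r_l$, and the $l$th peak is $A_l=C_l-r_{l-1}$. As in [1], the AoI $E[\Delta]$ is the long-run time average of $\Delta(t)$, and the PAoI $E[A]$ is the long-run average of the peaks.

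We write $X^*(s)=E[e^{-sX}]$, and $T$ denotes an exponential variable of rate $\lambda$. The following table translates our statements into the notation of [1].

| Service | Vacation |
|---|---|
| $h=E[H]=-H^{*(1)}(0)$ | $v=E[V]=-V^{*(1)}(0)$ |
| $h_2=E[H^2]=H^{*(2)}(0)$ | $v_2=E[V^2]=V^{*(2)}(0)$ |
| $p=H^*(\lambda)$ | $q=V^*(\lambda)$ |
| $p_1=E[He^{-\lambda H}]=-H^{*(1)}(\lambda)$ | $q_k=E[V^ke^{-\lambda V}]=(-1)^kV^{*(k)}(\lambda)$ |

We also put
$$b=\frac{v}{1-q},\qquad f=\frac{q_1}{1-q},\qquad b_2=\frac{v_2}{1-q}+2bf .$$

Statements about PAoI assume $h,v<\infty$. Statements about AoI or variance assume $h_2,v_2<\infty$. The formulas for CBS-P need no moment condition on $H$.

## 4 Age of Information for Systems with i.i.d. Vacations

We first reduce the metrics to the delay $D$ and the length $I$ of a regenerative cycle.

CBS and CBS-P regenerate at each completion, when the system is empty. Hence the two terms of $A_l=D_{l-1}+(C_l-C_{l-1})$ are independent.

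BRS regenerates at each service start $S_l$, when the buffer is empty. Let $G_l$ and $H_l$ be the waiting and service times of the $l$th delivered packet. Then
$$A_l=G_{l-1}+(S_l-S_{l-1})+H_l,\qquad D_l=G_l+H_l .$$
In each sum the terms are determined by different cycles, so they are independent. Thus, under all three policies,
$$A\overset{d}{=}D+I\quad\text{with independent summands.}\tag{1}$$

Between $C_{l-1}$ and $C_l$ the age rises at unit rate from $D_{l-1}$ to $A_l$. This takes time $A_l-D_{l-1}$ and contributes area $(A_l^2-D_{l-1}^2)/2$. These quantities depend on at most three consecutive i.i.d. cycles, so the strong law of large numbers applies to each residue class of $l$ modulo 3. Together with (1), this gives
$$E[A]=E[D]+E[I],\qquad E[\Delta]=\frac{E[A^2]-E[D^2]}{2(E[A]-E[D])}=E[D]+\frac{E[I^2]}{2E[I]}.\tag{2}$$

To evaluate (2), we call an interval a *window* if the buffer admits arrivals throughout it, it ends at an inspection, and it extends back as far as possible without crossing another inspection. In CBS and CBS-P the windows of a cycle have lengths $V_1,V_2,\dots$. In BRS they have lengths $H+V_1,V_2,V_3,\dots$. We draw the whole sequence at the start of the cycle, independently of the arrivals. The server follows it up to the end of the first nonempty window.

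**Lemma 1 (Reflection).** *Divide $(0,\infty)$ into consecutive windows whose lengths have infinite sum and are independent of a Poisson process of rate $\lambda$. Let $F$ be the total length of the windows before the first nonempty one. Let $G$ be the time from the last arrival in that nonempty window to its end. Then $F+G$ is exponential with rate $\lambda$ and independent of the sequence of window lengths.*

*Proof.* Condition on the lengths, and reflect every window about its midpoint. This map preserves Lebesgue measure, so the reflected arrivals again form a Poisson process of rate $\lambda$. Empty windows stay empty. The last arrival of the first nonempty window becomes its first, at distance $G$ from its left end. So $F+G$ is the first point of the reflected process. ∎

The only other tool is a standard fact about repeated trials.

**Lemma 2.** *Consider i.i.d. trials, each with a duration $X\ge0$ and an outcome that may depend on $X$. Let $\pi>0$ be the probability of success. Let $Y$ be the total duration up to and including the first success, and let $F$ be the part spent on failures. Then the first successful trial is independent of the sequence of failures before it, and has the law of a trial conditioned on success. When the relevant moment of $X$ is finite,*
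$$E[Y]=\frac{E[X]}{\pi},\qquad E[F]=\frac{E[X;\text{failure}]}{\pi},\qquad E[Y^2]=\frac{E[X^2]}{\pi}+2E[F]E[Y].$$

*Proof.* The probability that the first $n$ trials fail and lie in a set $K$, while the next succeeds and lies in a set $M$, is $P(n\text{ failures},K)\,\pi\,P(M\mid\text{success})$. This proves the first claim.

The number of failures is geometric, and given this number their durations are i.i.d. So $Y$ has a finite first or second moment whenever $X$ does. Let $J$ indicate that the first trial fails. Then
$$Y=X+JY',\qquad F=J(X+F'),\qquad Y^2=X^2+2JXY'+JY'^2,$$
where $(Y',F')$ is a copy of $(Y,F)$ independent of $(X,J)$. Take expectations and use $E[J]=1-\pi$. ∎

### 4.1 Conventional Buffer System

**Theorem 3** ([1, Theorem 2]). *Under the assumptions of Section 3,*
$$E[\Delta_{CBS}]=\frac{h_2+2hb+b_2}{2(h+b)}+\frac1\lambda-f+h,\qquad E[A_{CBS}]=\frac1\lambda+\frac{v-q_1}{1-q}+2h,$$
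$$Var(A_{CBS})=\frac1{\lambda^2}+\frac{v_2-q_2}{1-q}-\Big(\frac{v-q_1}{1-q}\Big)^2+2(h_2-h^2).$$

*Proof.* Regard each vacation, with its arrivals, as a trial that succeeds if it is nonempty. Given $V$, it fails with probability $e^{-\lambda V}$. Write the whole vacation period as $B=F+Z$, where $Z$ is the length of the nonempty vacation. By Lemma 2, $F$ is independent of $(Z,G)$, $E[F]=f$, and
$$E[Z^k]=\frac{E[V^k(1-e^{-\lambda V})]}{1-q}=\frac{E[V^k]-q_k}{1-q}.$$
Lemmas 2 and 1 give
$$E[B]=b,\qquad E[B^2]=b_2,\qquad E[G]=\frac1\lambda-f.\tag{3}$$
Since $I=B+H$ and $D=G+H$, with $H$ independent of $(B,G)$, the AoI follows from (2).

By (1), $A\overset{d}{=}(G'+H')+(F+Z+H)$, where primes refer to the preceding cycle. All five terms are independent. Because $F$ and $G$ are also independent, $F+G'$ has the law of $F+G$, which is exponential by Lemma 1. Hence
$$A_{CBS}\overset{d}{=}T+Z+H+H'\quad\text{with independent summands.}\tag{4}$$
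Adding the four means gives the PAoI, and adding the four variances gives the variance. ∎

As a check, let $V$ and $H$ be exponential with rates $\nu$ and $\mu$. The density of $Z$ is proportional to $e^{-\nu x}-e^{-(\nu+\lambda)x}$. So (4) is a sum of five independent exponentials, with rates $\lambda,\nu,\nu+\lambda,\mu,\mu$. This gives the PAoI and variance in [1, Corollary 3].

### 4.2 Buffer Relaxation System

BRS differs from CBS only in its first window. We keep $B$, $F$, $G$ and $Z$ for the variables of Section 4.1, and write $F_R$ and $G_R$ for their BRS counterparts.

**Theorem 4** ([1, Theorem 4]). *Under the assumptions of Section 3,*
$$E[\Delta_{BRS}]=-\frac{I^{*(2)}(0)}{2I^{*(1)}(0)}+\frac1\lambda-pq_1-qp_1-pqf+h,$$
$$E[A_{BRS}]=2h+v+\frac1\lambda-pq_1-qp_1+pq(b-f),$$
*where*
$$I^*(s)=H^*(s)V^*(s)+H^*(s+\lambda)V^*(s+\lambda)\,\frac{V^*(s)-1}{1-V^*(s+\lambda)}.$$

*Proof.* Let $X=H+V_1$ be the length of the first window, and let $J$ indicate that it is empty. If it is empty, a fresh CBS vacation period follows. Thus
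$$I=X+JB,\qquad F_R=J(X+F),$$
with $(B,F)$ independent of $(X,J)$. Since $E[J\mid X]=e^{-\lambda X}$, we have $E[J]=pq$ and $E[JX]=pq_1+qp_1$. Using Lemma 1 for the second identity, we obtain
$$E[I]=h+v+pqb,\qquad E[G_R]=\frac1\lambda-E[F_R]=\frac1\lambda-pq_1-qp_1-pqf .$$
Both metrics now follow from (2), with $E[D]=E[G_R]+h$.

Finally, $e^{-sI}=e^{-sX}+Je^{-sX}(e^{-sB}-1)$, so
$$I^*(s)=X^*(s)+X^*(s+\lambda)\big(B^*(s)-1\big).$$
In the special case $H=0$ we have $I\overset{d}{=}B$, and this equation gives $B^*(s)-1=(V^*(s)-1)/(1-V^*(s+\lambda))$. The law of $B$ does not depend on $H$, so substituting back gives the stated $I^*$. ∎

Although the proof does not need it, Lemma 1 also yields the waiting time transform recorded in [1]. With $T=F_R+G_R$, the first window is nonempty exactly when $T<X$, and in that case $G_R=T$. Therefore
$$G_R^*(s)=\frac{\lambda}{\lambda+s}\big(1-X^*(\lambda+s)\big)+pq\,G^*(s),\qquad G^*(s)=\frac{\lambda}{\lambda+s}\,\frac{1-V^*(\lambda+s)}{1-q}.$$
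The second formula is the case $H=0$ of the first. By (1), the peak age has transform $G_R^*I^*H^*$.

### 4.3 Conventional Buffer System with Preemption in Service

CBS-P has the same vacation period as CBS, so only the service period needs attention. Put
$$\ell=\frac{1-p}{\lambda p},\qquad \ell_2=\frac{2}{\lambda p^2}\Big(\frac{1-p}{\lambda}-p_1\Big).$$

**Theorem 5** ([1, Theorem 6]). *Under the assumptions of Section 3,*
$$E[\Delta_{CBS\text{-}P}]=\frac{b_2+2b\ell+\ell_2}{2(b+\ell)}+\frac{p_1}{p}+p\Big(\frac1\lambda-f\Big),$$
$$E[A_{CBS\text{-}P}]=\frac{1-p+\lambda p_1+p^2}{\lambda p}+\frac{v-pq_1}{1-q}.$$

*Proof.* Here $I=B+L$, where $L$ is the service period. It consists of i.i.d. attempts that are independent of the vacation period. An attempt lasts $X=\min(H,T)$ and succeeds if $H<T$, which has probability $p$. Since $P(X>t)=e^{-\lambda t}P(H>t)$,
$$E[X]=\frac{1-p}{\lambda},\qquad E[X^2]=\int_0^\infty 2te^{-\lambda t}P(H>t)\,dt=\frac2\lambda\,E[X;\text{failure}].$$

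By Lemma 2, $E[L]=\ell$, and the successful attempt has a duration $\hat H$ of mean $p_1/p$. The failures therefore have mean total duration $\ell-p_1/p$, and the same lemma gives
$$E[L^2]=2\Big(\frac1\lambda+\ell\Big)\Big(\ell-\frac{p_1}{p}\Big)=\ell_2 .$$

The delivered packet has waited in the buffer only if the first attempt succeeds. Thus $D=\hat H+G\cdot\mathbf 1\{\text{first attempt succeeds}\}$, and (3) gives $E[D]=p_1/p+p(1/\lambda-f)$. Substitute into (2). ∎

By Lemma 2, $\hat H$ is independent of the indicator. Hence $D^*(s)=H^*(s+\lambda)\big(1-p+pG^*(s)\big)/p$, which determines the variance of peak age through $Var(A)=Var(D)+b_2-b^2+\ell_2-\ell^2$.

This completes the proof of the main result of [1].

### 4.4 System Comparison

**Theorem 6** ([1, Theorems 8–10]). *Under the assumptions of Section 3:*

*(a) $E[A_{CBS}]-E[A_{BRS}]=qp_1+(1-p)(E[Z]-v)\ge0$.*

*(b) If $h\ge\frac{1-H^*(\lambda)}{\lambda H^*(\lambda)}$, then $E[A_{CBS\text{-}P}]\le E[A_{CBS}]$.*

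*(c) If $H$ is exponential, then neither the AoI nor the PAoI of CBS-P exceeds that of CBS.*

*Proof.* (a) Subtract the two formulas, using $b-f=E[Z]$ and $q_1=v-(1-q)E[Z]$. For the sign, let $V'$ be an independent copy of $V$. Then
$$(1-q)(E[Z]-v)=vq-q_1=\tfrac12E\big[(V-V')(e^{-\lambda V'}-e^{-\lambda V})\big]\ge0 .$$

(b) The hypothesis says $\ell\le h$, and $\hat H\le L$. So in CBS-P we have $E[D]\le E[G]+h$ and $E[I]\le b+h$. The right sides are the values for CBS.

(c) In this case $\ell=h$ and $\ell_2=h_2$, so $I$ has the same first two moments under both policies. Apply (2) with the bound on $E[D]$ from (b). ∎

## 5 Peak Age of Information for Systems with Dependent Vacations

Lemma 1 allows the window lengths to depend on one another. We therefore replace the i.i.d. assumption on vacations by two conditions:

1. In each cycle, consider the windows that the server would go through if it kept finding the buffer empty. Their lengths have infinite sum and are independent of the arrivals from the start of that cycle onward.
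2. The cycles form a stationary ergodic sequence with finite mean length. Each service time has the law of $H$ and is independent of the arrivals and of everything before it starts.

The first condition holds for each queue of a polling system with Markovian routing. Until the server finds a packet in that queue, its movements do not depend on the new arrivals there.

**Theorem 7.** *Assume conditions 1 and 2. For the policy in question, let $Z$ be the length of the first nonempty window of a cycle, and let $G$ be as in Lemma 1. Then*
$$E[A]=\begin{cases}1/\lambda+E[Z]+2h&\text{for CBS,}\\ 1/\lambda+E[Z]+h&\text{for BRS,}\\ 1/\lambda+E[Z]+\ell+p_1/p-(1-p)E[G]&\text{for CBS-P.}\end{cases}$$

*Proof.* The pathwise decompositions of $A_l$ in Section 4 still hold, so stationarity gives $E[A]=E[D]+E[I]$. For CBS, BRS and CBS-P respectively, $E[I]$ is $E[F+Z]$ plus $h$, $0$ or $\ell$. The mean delay is $E[G]+h$ for the first two policies and $pE[G]+p_1/p$ for the third. Lemma 1 gives $E[F]+E[G]=1/\lambda$. ∎

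To recover the form in [1, Eq. (6)], let $W$ be the time from the first arrival of the cycle to the end of its window. Then $E[F+Z]=1/\lambda+E[W]$. Given the windows and that arrival, the later arrivals are Poisson. Looking back from the end of the window therefore gives $G\overset{d}{=}\min(W,T)$ with $T$ independent of $W$, so $E[G]=(1-W^*(\lambda))/\lambda$. Insert these two means in the proof above. The evaluation of $W^*$ for a particular polling system is a separate problem, treated in [1], which we do not revisit.

## 6 Concluding Remarks

We derived the age formulas of [1] for i.i.d. vacations from one reflection and the moments of repeated trials. The reflection replaces the calculation of the waiting time distribution by the fact that $F+G$ is exponential. It applies unchanged to all three policies, and it explains the mean and variance for CBS through decomposition (4). For dependent vacations, under the conditions of Section 5, our argument gives only the PAoI. The AoI also involves the dependence between a delay and the following cycle, which Lemma 1 does not describe.

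## References

[1] J. Xu, I-H. Hou, and N. Gautam, "Age of information for single buffer systems with vacation server," arXiv:2004.11847.

[2] S. W. Fuhrmann and R. B. Cooper, "Stochastic decompositions in the M/G/1 queue with generalized vacations," *Operations Research*, vol. 33, no. 5, pp. 1117–1129, 1985.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[4] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Transactions on Information Theory*, vol. 62, no. 4, pp. 1897–1910, 2016.

[5] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Transactions on Information Theory*, vol. 65, no. 12, pp. 8305–8324, 2019.

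[6] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "Age of information without service preemption," arXiv:2104.08050.

[7] A. Rizk and J.-Y. Le Boudec, "A Palm calculus approach to the distribution of the age of information," arXiv:2204.04643.

[8] V. Tripathi, R. Talak, and E. Modiano, "Age of information for discrete time queues," arXiv:1901.10463.

[9] J. Xu and N. Gautam, "Peak age of information in priority queuing systems," *IEEE Transactions on Information Theory*, vol. 67, no. 1, pp. 373–390, 2021.
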